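# MINIMAX LIMITS OF PROPAGATED INSTABILITY FROM K SAMPLES PER TURN VIA A DIMENSION-FREE JACKSON THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent monitor for multi-round LLM generation draws $K$ diagnostic responses per turn, records the fraction outside the most frequent meaning, and averages this fraction over past turns. We determine how accurately the latent version of this average can be measured, assuming exact grouping by meaning and no bound on the number of meanings. For nonincreasing weights $w_\ell$ that sum to one, the minimax error is of order $1/K+\sum_\ell w_\ell/\sqrt{K\log(e\ell)}$. The monitor's plug-in feature has worst-case error of order $K^{-1/2}$, however long its memory. The lower bound needs only two meanings. The upper bound follows from a general theorem: every functional that is 1-Lipschitz in the supremum norm has, for each $1\le d\le K$, an estimator with bias $O(1/\sqrt{Kd})$ and variance $e^{O(d)}/K$, with constants independent of the alphabet. In particular, Jackson's theorem holds on the simplex in this norm with a dimension-free constant. Finally, consider a single warning decision whose hazard is logistic in the latent instability. There the same two rates give the worst-case excess warning burden of the best monitor based on the diagnostics and of thresholding the plug-in feature. All rates hold up to constants, and we do not claim that our estimator is computationally efficient.

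## 1 INTRODUCTION

A monitor for a long LLM interaction has to judge the next response before releasing it. Anonymous (2026) do this with a discrete-time hazard model whose distinguishing input is *propagated historical instability*. At each turn, the model is sampled $K$ times and the samples are grouped by meaning. The share $\widehat q$ outside the largest group is recorded, and the feature $H$ is a geometrically weighted average of the past shares. The motivation comes from filtering, with $\widehat q$ viewed as latent instability plus measurement noise. Their oracle inequality compares the fitted rule with an oracle built from the same sampled feature, so measurement error does not enter it.

Averaging reduces variance but leaves bias. If two meanings are equally likely, the true non-modal mass is $1/2$. With $K=5$, the expected recorded share is $5/16$. For general $K$, the shortfall is of order $K^{-1/2}$, and it persists over any number of turns. This raises the question studied here:

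> *Research Question: With $K$ diagnostic responses per turn and no limit on the number of meanings, how accurately can propagated instability be measured, and how much warning burden does the remaining error cost?*

With two meanings, the task is to estimate an average of absolute values, and polynomial approximation is known to give sharp rates. Open-ended generation offers no useful bound on the number of meanings. In one domain studied by Anonymous (2026), the five samples all have different meanings at 48% of the at-risk states. A maximum is also not a sum over classes, and treating the classes separately with a union bound loses logarithmic factors. One might therefore expect the minimax rate to deteriorate as the alphabet grows. We show that it does not.

**Contributions.** **First**, we prove an alphabet-free bias–variance trade-off for all functionals that are Lipschitz in $\ell_\infty$, and show that it is optimal for the non-modal mass. **Second**, we deduce a dimension-free Jackson theorem on the simplex, which gives the sharp worst-case approximation rate for every $\ell_s$-Lipschitz class. **Third**, under exact grouping and a fixed budget per turn, we find the minimax error for propagated instability for every nonincreasing kernel. **Fourth**, for one decision with a logistic hazard, we turn these errors into matching upper and lower bounds on warning burden.

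## 2 RELATED WORKS

Three lines of work bear on our results.

**Uncertainty from sampled generations.** Kuhn et al. (2023) introduced uncertainty scores based on semantic classes. Yu & Liu (2026) derive minimax rates for semantic entropy at one prompt, with a noisy judge and a bounded number of meanings. For a single distribution, the minimax $\ell_\infty$ error is of order $K^{-1/2}$ (Cohen et al., 2026). We study an average over many distributions, for which bias becomes the limiting factor.

**Nonsmooth functionals and populations of parameters.** Moment matching and polynomial approximation give sharp rates for averages of absolute values (Lepski et al., 1999; Cai & Low, 2011) and for entropy (Wu & Yang, 2016). The closest results concern $L$ coins, each flipped $K$ times. Tian et al. (2017) recover the distribution of the biases with Wasserstein error $O(1/K)$ when $L$ is large enough. Their multivariate bounds depend on the dimension. Vinayak et al. (2019) obtain the order $1/\sqrt{K\log L}$ over a range of larger $K$. Our lower bounds adapt this moment-matching method to arbitrary kernels and to warning burden. *The main new step is the upper bound, which retains the two-class rate on an unrestricted alphabet.*

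**High-dimensional polynomial approximation.** For Euclidean-Lipschitz functions on the $m$-dimensional ball, the degree-$K$ approximation error is of order $m/K$ for large $K$ (Newman & Shapiro, 1964). We use the simplex constraint and the $\ell_\infty$ norm to remove the dimension. Two ideas come from query complexity. Encoding a vector by the phases $e^{i\xi\cdot p}$ is due to Jordan (2005). Building on it, van Apeldoorn (2021) estimates a distribution in $\ell_\infty$ with $\widetilde O(1/\epsilon)$ quantum queries, which points to bias $1/K$ up to logarithmic factors. Removing a union-bound logarithm by sharing a degree budget is the idea behind robust polynomials (Buhrman et al., 2007; Sherstov, 2013). Our argument is classical, loses no logarithm, and controls variance as well as bias. We know of no earlier version of Theorem 4.1 or of the upper bound in Corollary 1.

## 3 METHODOLOGY

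**Problem Formulation.** Condition on the released conversation. At lag $\ell=1,\dots,L$, the meaning of a diagnostic response then has a fixed, unknown law $p_\ell$ on $\mathbb N$. We observe $K$ independent draws from each $p_\ell$, independently across lags, and write $\widehat p_\ell$ for their empirical law. Grouping by meaning is thus assumed to be exact. Let $q(p)=1-\|p\|_\infty$, and fix weights $w_1\ge\dots\ge w_L\ge0$ that sum to one. The latent instability and the plug-in feature of Anonymous (2026) are

$$
H^\circ=\sum_\ell w_\ell\,q(p_\ell),\qquad H=\sum_\ell w_\ell\,q(\widehat p_\ell).
$$

Our rate is

$$
\mathcal E(K,w)=\sum_\ell w_\ell r_\ell,\qquad r_\ell=\big(K\min\{K,\log(e\ell)\}\big)^{-1/2}. \tag{1}
$$

It is within a factor of two of $1/K+\sum_\ell w_\ell/\sqrt{K\log(e\ell)}$.

**Alphabet-free bias correction.** We perturb each coordinate of $p$ by independent noise supported in $[-\epsilon,\epsilon]$. This changes a 1-Lipschitz functional by at most $\epsilon$, in any dimension. The smoothed functional is a quadratic form in the phases $e^{i\xi\cdot p}$, where $\xi$ has independent coordinates of typical size $1/\epsilon$.

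Because the noise has compact support, some frequencies $\xi_c$ are much larger than $1/\epsilon$. However, the classes carrying those frequencies usually have little total probability. Their phase therefore needs to be approximated only near an endpoint of $[0,1]$, where polynomials have finer resolution. Splitting the frequencies into dyadic bands makes the required degrees sum to $O(1/\epsilon)$.

**Corrected propagation score.** Let $g_d$ be the statistic that Theorem 4.1 below provides for $F=q$, and let $C_0$ be the constant in that theorem. We apply stronger correction at lags with smaller weights:

$$
\widetilde H=\sum_\ell w_\ell\,g_{d_\ell}(\text{samples at lag }\ell),\qquad d_\ell=\min\Big\{K,\ \max\Big\{1,\frac{\log \ell}{4C_0}\Big\}\Big\}. \tag{2}
$$

This score uses the same samples as $H$, and only through their class sizes.

**Warning at a landmark.** Consider one decision after $L$ failure-free turns. A *population* $\Pi$ is any law for $(p_1,\dots,p_L)$. Given this latent history, the next response fails independently of the diagnostics, with probability

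$$
\lambda=\sigma(\beta_0+\beta H^\circ),\qquad \sigma(u)=(1+e^{-u})^{-1},\qquad \beta>0.
$$

A rule warns with probability $\phi\in[0,1]$. Its burden is $W=\mathbb E\phi$, and its missed-warning risk is $R=\mathbb E[(1-\phi)\lambda]$. Fix $0<\alpha<\sigma(\beta_0)$. We compare the least burden subject to $R\le\alpha$ for three kinds of rules, all of which may depend on $\Pi$:

- $W^\circ$ allows any function of the latent history.
- $W^{\rm all}$ allows any function of the $KL$ sampled meanings.
- $W^S$ allows any monotone function of a statistic $S$, in either direction. This includes thresholding a logistic score in $S$.

## 4 THEORETICAL RESULTS

We begin with the estimator for one turn. The proofs are in Appendix B. Constants $c,C$ are positive and absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

**Theorem 4.1 (Alphabet-free bias–variance trade-off).** There is an absolute constant $C_0\ge1$ with the following property. Let $F$ be a real functional on the probability vectors over a finite or countable alphabet, with $|F(p)-F(p')|\le\|p-p'\|_\infty$. For every integer $K\ge1$ and real $d\in[1,K]$, there is a statistic $g$ of $K$ independent draws such that

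$$
\sup_p|\mathbb E_p g-F(p)|\le\frac{C_0}{\sqrt{Kd}},\qquad |g-F(\widehat p)|\le\frac{e^{C_0d}}{\sqrt K}\quad\text{for every sample}. \tag{3}
$$

In particular, $\operatorname{Var}_p g\le4e^{2C_0d}/K$. If $F$ is invariant under relabeling, $g$ can be chosen to depend only on the multiset of class sizes.

The theorem applies to $q$, to Lipschitz transforms of $q$, and, after rescaling, to the margin between the two most likely meanings. Since $\mathbb E_pg$ is a polynomial in $p$, it also has a purely analytic consequence.

**Corollary 1 (Dimension-free Jackson theorem).** Let $F$ be continuous on the simplex with $m$ vertices, and let

$$
\omega(t)=\sup\{|F(p)-F(p')|:\|p-p'\|_\infty\le t\}.
$$

Some polynomial of total degree at most $K$ approximates $F$ uniformly within $C\omega(1/K)$, where $C$ does not depend on $m$. For $1\le s\le\infty$, the worst degree-$K$ approximation error over all $m$ and all functions that are 1-Lipschitz in $\ell_s$ is $\asymp K^{1/s-1}$.

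The trade-off cannot be improved for the non-modal mass.

**Proposition 4.2 (Optimality of the trade-off).** Let $1\le d\le K$ be integers. Suppose a statistic estimates $q$ with bias at most $c/\sqrt{Kd}$ on all two-class laws. Then its variance at $(1/2,1/2)$ is at least $c\,4^d/K$. For $d=K$, no such statistic exists.

We can now answer the first half of the research question.

**Theorem 4.3 (Minimax error of propagated instability).** For all $K,L\ge1$ and all nonincreasing weights that sum to one,

$$
\inf_{\widehat H}\ \sup_{p_1,\dots,p_L}\big(\mathbb E(\widehat H-H^\circ)^2\big)^{1/2}\asymp\mathcal E(K,w),
\qquad
\sup_{p_1,\dots,p_L}\big(\mathbb E(H-H^\circ)^2\big)^{1/2}\asymp K^{-1/2}.
$$

The score $\widetilde H$ attains the first rate. Both lower bounds hold already for two-class laws and for mean absolute error.

**Corollary 2 (Geometric kernel).** Let $w_\ell\propto\rho^{\ell-1}$ with $0<\rho\le1$, and define the effective memory $L_*=\sum_{\ell=1}^L\rho^{\ell-1}$. Then

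$$
\mathcal E(K,w)\asymp\frac1K+\frac1{\sqrt{K\log(eL_*)}}.
$$

The largest possible gain over $H$ is therefore a factor of order $\sqrt{\min\{K,\log(eL_*)\}}$. The same rates govern the warning decision.

**Theorem 4.4 (Warning burden).** In the landmark problem of Section 3,

$$
\sup_\Pi\,(W^{\rm all}-W^\circ)\ \asymp\ \sup_\Pi\,(W^{\widetilde H}-W^\circ)\ \asymp\ \mathcal E(K,w),
\qquad
\sup_\Pi\,(W^{H}-W^\circ)\ \asymp\ K^{-1/2}.
$$

Here the constants depend only on $(\alpha,\beta_0,\beta)$. The lower bounds use at most three meanings.

In the worst case, thresholding one corrected score thus matches every monitor based on the diagnostics, up to a constant factor in excess burden. The conformal guarantee of Anonymous (2026) allows any fixed score construction, so it remains valid when $\widetilde H$ replaces $H$.

## 5 DISCUSSION

We have identified how far the propagated feature can be improved without additional generations. To guarantee a small error $\epsilon$, the plug-in feature needs order $\epsilon^{-2}$ samples per turn. With a geometric kernel, the optimal feature needs order $\epsilon^{-1}+\epsilon^{-2}/\log(eL_*)$. An unlimited number of meanings changes neither order.

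These are statements about orders. They imply no numerical gain at $K=5$ with six turns, and reaching the floor $1/K$ requires memory exponential in $K$. Our estimator is defined through high-dimensional integrals and a limit, and we report no experiments. The lower bounds concern a fixed budget at each turn and monitors that see only the sampled meanings. Unequal budgets, as in multilevel Monte Carlo (Giles & Goda, 2019), fall outside them. Theorem 4.4 covers one decision at the population level. Repeated decisions, judge errors, and semantic entropy, which is not Lipschitz in $\ell_\infty$, are not covered.

# APPENDIX

## A TECHNICAL DETAILS

### A.1 THE SMOOTHING OPERATOR

Fix a real smooth function $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$. We use the unitary Fourier transform with kernel $e^{i\xi\cdot x}$. Then $|\widehat\psi|^2$ is a probability density with finite moments of all orders. On $\mathbb R^m$, define

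$$
\Psi_\epsilon(x)=\prod_{c=1}^m\epsilon^{-1/2}\psi(x_c/\epsilon),\qquad S_\epsilon h(p)=\int h(x)\,\Psi_\epsilon(x-p)^2\,dx.
$$

The operators $S_\epsilon$ commute and are contractions in the uniform norm. If $h$ is 1-Lipschitz in $\ell_\infty$, then $\|S_\epsilon h-h\|_\infty\le\epsilon$.

The Fourier transform of $\Psi_\epsilon(\cdot-p)$ is $e^{i\xi\cdot p}\widehat\Psi_\epsilon(\xi)$. Under the density $|\widehat\Psi_\epsilon|^2$, we have $\xi_c=a_c/\epsilon$, where the $a_c$ are independent with density $|\widehat\psi|^2$. We write $\mathbb E_\xi$ for this expectation.

### A.2 CLASSICAL FACTS

Facts (F1)–(F3) are standard (DeVore & Lorentz, 1993).

- **(F1) Jackson kernel.** For each $N\ge1$, there is a nonnegative even trigonometric polynomial $k_N$ of degree at most $N$ with $\int_{-\pi}^\pi k_N=1$ and $\int_{-\pi}^\pi\theta^2k_N\le C/N^2$. Hence $\|f*k_N-f\|_\infty\le C\|f''\|_\infty/N^2$ for periodic $f\in C^2$.
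- **(F2) Bernstein's inequality.** A complex trigonometric polynomial $T$ of degree $N$ satisfies $\|T'\|_\infty\le N\|T\|_\infty$.
- **(F3) Growth bound.** If a complex polynomial $P$ has degree at most $N$ and $|P|\le1$ on $[0,1]$, then $|P(z)|\le\max_\pm|\sqrt z\pm\sqrt{z-1}|^{2N}$ for all $z\in\mathbb C$.
- **(F4) Moment matching.** For each $n\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $n$ and $\int|x|\,d\nu_0-\int|x|\,d\nu_1\ge c/n$. This is Lemma 1 of Cai & Low (2011) combined with Bernstein's lower bound for approximating $|x|$.

We also use $\mathbb E\|\widehat p-p\|_2^2\le1/n$ for the empirical law of $n$ draws. This remains true for sampling without replacement from a finite population with law $p$.

## B THEORETICAL DETAILS

### B.1 PROOFS FOR THEORETICAL RESULTS

**Proof of Theorem 4.1.** First let the alphabet be $\{1,\dots,m\}$, and extend $F$ to a 1-Lipschitz function on $(\mathbb R^m,\ell_\infty)$. Put $D=\sqrt{Kd}/48$. If $D<1$, then $g=F(\widehat p)$ satisfies (3) for $C_0\ge48$. Otherwise, $n=\lfloor K/3\rfloor$ satisfies $n\ge K/6\ge8D$ and $D^2/n\le d$.

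*Localization.* Let $\widehat p_0$ be the empirical law of the first $n$ draws. Put $v=F(\widehat p_0)$ and $A=\sqrt{d/K}$, and let $G$ be $F-v$ clipped to $[-A,A]$. Since $(|x|-A)_+\le x^2/(4A)$,

$$
\mathbb E|F(p)-v-G(p)|\le\frac1{4nA}\le\frac C{\sqrt{Kd}}. \tag{4}
$$

*Decomposition into scales.* Condition on the first $n$ draws. Let $\epsilon_k=2^k/D$, and abbreviate $S_{\epsilon_k}$ to $S_k$. Let $M\ge0$ be the largest integer with $\epsilon_M\le\max\{A,\epsilon_0\}$. Then $\epsilon_M\le1$ and $A\le2\epsilon_M$. Define

$$
h_k=S_0\cdots S_{k-1}(I-S_{k+1})G\quad(k<M),\qquad h_M=S_0\cdots S_{M-1}G,
$$

where an empty product is the identity. Telescoping gives $S_0G=\sum_{k=0}^MS_kh_k$. Since $G$ is 1-Lipschitz and bounded by $A$, we have $\|h_k\|_\infty\le2\epsilon_k$ for every $k\le M$.

Apply Lemma 4 to each $S_kh_k$, using the next $2n$ draws for all $k$. This gives statistics $\Gamma_k$ with

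$$
\sum_k|\mathbb E\Gamma_k-S_kh_k(p)|\le C\sum_k2^{-3k/2}\epsilon_k\le\frac CD,
\qquad
\sum_k|\Gamma_k|\le4\epsilon_Me^{Cd}.
$$

By (4) and $\|S_0G-G\|_\infty\le1/D$, the statistic $v+\sum_k\Gamma_k$ has bias at most $C/\sqrt{Kd}$.

Let $g$ be the average of this statistic over all orderings of the $K$ draws. The expectation is unchanged, and the average of $v$ is within $n^{-1/2}$ of $F(\widehat p)$. Since $\epsilon_M\le48\sqrt{d/K}$, both bounds in (3) hold for a large absolute $C_0$. If $F$ is invariant under relabeling, we also average over permutations of the alphabet, which preserves (3).

*Countable alphabets.* The statistics constructed for $m=1,2,\dots$ are uniformly bounded. A subsequence therefore converges pointwise on the countable set $\mathbb N^K$. The limit satisfies (3) for finitely supported $p$, and it inherits the symmetries. Both $F(p)$ and $\mathbb E_pg$ are continuous in total variation, so (3) holds for all $p$.

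The variance bound follows from (3) and $\mathbb E(F(\widehat p)-F(p))^2\le1/K$. □

**Proof of Corollary 1.** Write $\omega_0=\omega(1/K)$. Convexity of the simplex gives $\omega(t)\le(1+Kt)\omega_0$. Hence

$$
G(p)=\inf_{p'}\{F(p')+K\omega_0\|p-p'\|_\infty\}
$$

is $K\omega_0$-Lipschitz and satisfies $F-\omega_0\le G\le F$. Theorem 4.1 with $d=K$, after rescaling, gives a polynomial $\mathbb E_pg$ of degree at most $K$ within $C_0\omega_0$ of $G$. This proves the first claim.

On the simplex, $\|p-p'\|_s\le2^{1/s}\|p-p'\|_\infty^{1-1/s}$. This gives the upper bound for the $\ell_s$ classes.

For the lower bound, put $n=40K$ and map $x\in\{0,1\}^n$ to $(x_1,1-x_1,\dots,x_n,1-x_n)/n$. By the Gilbert–Varshamov bound, there are at least $e^{n/8}=e^{5K}$ strings with pairwise Hamming distance at least $n/4$. Their images have pairwise $\ell_s$ distance at least $\delta=(n/2)^{1/s}/n$.

On these points, polynomials of degree at most $K$ span a space of dimension at most $(en/K)^K<e^{5K}$. Some nonzero signed measure $\mu$ on the points therefore annihilates all such polynomials. Set $F=(\delta/2)\operatorname{sign}\mu$ on the points and extend it to a 1-Lipschitz function. Integrating against $\mu$ shows that every polynomial of degree at most $K$ has error at least $\delta/2\ge K^{1/s-1}/80$. □

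**Proof of Proposition 4.2.** Apply Lemma 5 with $n=d$. If the bias is at most $c_1/(4\sqrt{Kd})$, the means of the statistic under the two mixtures differ by at least $c_1/(2\sqrt{Kd})$. By Cauchy–Schwarz, this difference is at most $4^{-d}$ times its standard deviation at $(1/2,1/2)$. The variance is thus at least $c_1^2\,16^d/(4Kd)\ge c\,4^d/K$. For $d=K$ the mixtures coincide, which is a contradiction. □

**Proof of Theorem 4.3.** The sequence $w_\ell r_\ell$ is nonincreasing, so

$$
w_\ell r_\ell\le\mathcal E/\ell. \tag{5}
$$

The choice (2) gives $d_\ell\ge c\min\{K,\log(e\ell)\}$ and $e^{2C_0d_\ell}\le C\sqrt\ell$. By Theorem 4.1, the bias of $\widetilde H$ is at most $C\mathcal E$. Using independence across lags, $1/K\le r_\ell^2\log(e\ell)$, and (5),

$$
\operatorname{Var}\widetilde H\le C\sum_\ell\frac{w_\ell^2\sqrt\ell}{K}\le C\mathcal E^2\sum_\ell\ell^{-3/2}\log(e\ell)\le C\mathcal E^2.
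$$

For the lower bound, use Lemma 6 with $\kappa=1/8$. The observed laws overlap in mass at least $3/4$, so every estimator satisfies

$$
\mathbb E_0|\widehat H-h_0|+\mathbb E_1|\widehat H-h_1|\ge3\Delta/4.
$$

Since $\mathbb E_i|H^\circ-h_i|\le\Delta/8$, one of the priors has $\mathbb E_i|\widehat H-H^\circ|\ge\Delta/4\ge c\mathcal E$.

For the plug-in feature, Minkowski's inequality bounds the root mean square error by $K^{-1/2}$. If every $p_\ell=(1/2,1/2)$, then

$$
H^\circ-\mathbb EH=\delta_K:=\mathbb E\Big|\frac{\operatorname{Bin}(K,1/2)}K-\frac12\Big|\asymp K^{-1/2}, \tag{6}
$$

by Khintchine's inequality. □

**Proof of Corollary 2.** Let $r_*=(K\min\{K,\log(eL_*)\})^{-1/2}$, and note that $w_1=1/L_*$. Lags $\ell\le\sqrt{L_*}$ contribute at most $(KL_*)^{-1/2}\le r_*$ to $\mathcal E$. All later lags have $r_\ell\le\sqrt2\,r_*$.

Conversely, $\sum_{\ell\ge j}w_\ell\le\rho^{j-1}$, so $\sum_\ell\ell w_\ell\le L_*$. At least half the weight therefore lies on lags $\ell\le2L_*$, where $r_\ell\ge cr_*$. □

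**Proof of Theorem 4.4.** *Upper bounds.* Let $\phi^\circ$ be an optimal latent rule. For a statistic $S$, put $\widehat\lambda=\sigma(\beta_0+\beta S)$. Let $\phi$ be the increasing randomized threshold rule on $S$ with $\mathbb E\phi=W^\circ$. The Neyman–Pearson lemma gives $\mathbb E\phi\widehat\lambda\ge\mathbb E\phi^\circ\widehat\lambda$. Therefore

$$
R(\phi)-R(\phi^\circ)\le\mathbb E[(\phi^\circ-\phi)(\lambda-\widehat\lambda)]\le\tfrac\beta4\,\mathbb E|S-H^\circ|.
$$

Now lower the threshold. Each unit of additional burden reduces the risk by at least $\sigma(\beta_0)$, and always warning has zero risk. Hence

$$
W^S-W^\circ\le\frac{\beta}{4\sigma(\beta_0)}\,\mathbb E|S-H^\circ|.
$$

Theorem 4.3 and $W^{\rm all}\le W^{\widetilde H}$ give all three upper bounds.

*Lower bound for all monitors.* Apply Lemma 6 with the $\kappa$ of Lemma 7. Every rule based on the samples satisfies $\mathbb E_0\phi+\mathbb E_1(1-\phi)\ge3/4$. Lemma 7 then gives a population with $W^{\rm all}-W^\circ\ge c\mathcal E$.

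*Lower bound for the plug-in feature.* We have $W^H\ge W^{\rm all}$ and $\mathcal E\ge\max\{1/K,\|w\|_2^2/\sqrt K\}$. By the previous step, we may assume that $K$ exceeds a large absolute constant and that $\|w\|_2$ is below a small one.

Put $\delta=\delta_K$ from (6). Consider three histories, each of which repeats one law at every lag:

$$
p^-=\Big(\frac12,\frac12,0\Big),\qquad
p^0=\Big(\frac{1+\delta}2,\frac{1-\delta}4,\frac{1-\delta}4\Big),\qquad
p^+=\Big(\frac12,\frac14,\frac14\Big).
$$

Let $\Pi_0$ be the point mass at $p^0$, and let $\Pi_1$ mix $p^-$ and $p^+$ equally. Then $H^\circ=(1-\delta)/2$ under $\Pi_0$, and $H^\circ=1/2$ under $\Pi_1$.

Under $p^0$ and $p^+$, Hoeffding's inequality shows that the first class is the empirical mode except with probability $2e^{-K/32}$. Up to that error, the means of $H$ under the three histories are

$$
\tfrac12-\delta,\qquad \tfrac12-\tfrac\delta2,\qquad \tfrac12.
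$$

Also, $\operatorname{Var}H\le\|w\|_2^2/K$. By Chebyshev's inequality, under each history $H$ lies within $\delta/5$ of the corresponding value with probability at least $0.9$. Call these three disjoint intervals $I^-,I^0,I^+$, in increasing order.

Let $\phi$ be monotone in $H$, and put $\theta=\inf_{I^0}\phi$. Then $\phi\le\theta$ throughout $I^-$ or throughout $I^+$. Consequently,

$$
\mathbb E_0\phi+\mathbb E_1(1-\phi)\ge0.9\,\theta+0.45(1-\theta)\ge2/5.
$$

Lemma 7 with $\Delta=\delta/2$ gives $W^H-W^\circ\ge cK^{-1/2}$. □

### B.2 TECHNICAL LEMMAS AND PROOFS

The first lemma bounds the unbiased estimator of a univariate polynomial. Vinayak et al. (2019) give a related bound with a polynomial prefactor. We need a bound that tends to one as $N^2/n\to0$, because we multiply many such estimators.

**Lemma 1 (Bernstein coefficients).** Let $P$ be a complex polynomial of degree at most $N$ with $|P|\le1$ on $[0,1]$, and let $n\ge2N\ge2$. Write $P(u)=\sum_{k=0}^nb_k\binom nku^k(1-u)^{n-k}$. Then

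$$
\max_k|b_k|\le\exp\{C(N/\sqrt n+N^2/n)\}.
$$

*Proof.* Put $\eta=\pi N/\sqrt n$, and suppose first that $\eta\le1/2$. Write $u=\sin^2\theta$ and $v=\sin^2\theta'$, with angles in $[0,\pi/2]$. We have $v-u=\sin(\theta'-\theta)\sin(\theta'+\theta)$ and $\sin(\theta'+\theta)\ge\sin\theta\cos\theta$. Thus, for $0<u<1$,

$$
|\theta'-\theta|\le\frac{\pi|v-u|}{2\sqrt{u(1-u)}}.
$$

The Bernstein operator $B_nQ(u)=\mathbb EQ(\operatorname{Bin}(n,u)/n)$ preserves the polynomials of degree at most $N$. For such $Q$, (F2) shows that $Q(\sin^2\theta)$ is $2N\|Q\|$-Lipschitz, where $\|\cdot\|$ is the uniform norm on $[0,1]$. Hence $\|B_nQ-Q\|\le\eta\|Q\|$. The Neumann series gives $\|B_n^{-1}P\|\le(1-\eta)^{-1}\le e^{2\eta}$, and $b_k=(B_n^{-1}P)(k/n)$.

If $\eta>1/2$, it suffices to show $|b_k|\le Ce^{2N^2/n}$. We have $b_0=P(0)$ and $b_n=P(1)$. For $0<k<n$, put $v=k/n$, $X=ve^{i\varphi}$ and $Y=1-v$. Then

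$$
b_k\binom nkv^k(1-v)^{n-k}=\frac1{2\pi}\int_{-\pi}^{\pi}(X+Y)^nP\Big(\frac X{X+Y}\Big)e^{-ik\varphi}\,d\varphi.
$$

Let $y=2\sqrt{v(1-v)}\,|\sin(\varphi/2)|$. Direct calculation gives $|X+Y|^2=1-y^2$ and $\max_\pm|\sqrt X\pm i\sqrt Y|^2=1+y$. By (F3), the integrand has modulus at most

$$
(1+y)^N(1-y^2)^{(n-N)/2}\le e^{Ny-ny^2/4}\le e^{2N^2/n}e^{-ny^2/8}.
$$

Since $|\sin(\varphi/2)|\ge|\varphi|/\pi$, the integral is at most $Ce^{2N^2/n}/\sqrt{nv(1-v)}$. Stirling's formula bounds the binomial probability on the left from below by $c/\sqrt{nv(1-v)}$. □

**Lemma 2 (Phases near an endpoint).** Let $t$ be real with $|t|\ge1$, let $0<s\le1$, and let $N\ge1$ be an integer. There are complex polynomials $P$ and $P_s$ of degree at most $N$, bounded by one on $[0,1]$, such that for $u\in[0,1]$,

$$
|P(u)-e^{itu}|\le\frac{Ct^2}{N^2},\qquad
|P_s(u)-e^{itu}|\le\sqrt{\frac us}+\frac{C(t^2s+1/s)}{N^2}.
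$$

*Proof.* Put $u=(1-\cos\theta)/2$ and $f(\theta)=e^{zu}$, with $\operatorname{Re}z\le0$. The function $f*k_N$ from (F1) is an even trigonometric polynomial. It is therefore a polynomial of degree at most $N$ in $u$, and it is bounded by one. Since $(u')^2\le u$ and $|u''|\le1/2$,

$$
|f''|\le(|z|^2u+|z|/2)\,e^{u\operatorname{Re}z}.
$$

For $z=it$, this is at most $2t^2$. For $z=it-1/s$, the inequalities $ue^{-u/s}\le s$ and $|z|s\ge1$ bound it by $2|z|^2s=2(t^2s+1/s)$. In the second case, also $|e^{zu}-e^{itu}|\le\min\{1,u/s\}\le\sqrt{u/s}$. Now apply (F1). □

**Lemma 3 (Estimating a random phase).** Let $D\ge1$, $1/D\le\epsilon\le1$, and $n\ge8D$. There are complex statistics $Z_\xi$ of $n$ draws from $\{1,\dots,m\}$, measurable in $\xi\in\mathbb R^m$, such that for every $p$,

$$
|Z_\xi|\le e^{C(1+D^2/n)},\qquad |\mathbb E_pZ_\xi|\le1,\qquad
\big(\mathbb E_\xi|\mathbb E_pZ_\xi-e^{i\xi\cdot p}|^2\big)^{1/2}\le C(D\epsilon)^{-3/2}.
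$$

*Proof.* Put $\Lambda=D\epsilon\in[1,D]$, and let $J\ge0$ be the largest integer with $2^{14J}\le D$. For $0\le j\le J$, set

$$
\gamma_j=2^j\Lambda^{1/4},\quad t_j=\gamma_j/\epsilon,\quad s_j=2^{-5j},\quad D_j=\lfloor2^{-j}D\rfloor,\quad n_j=\lfloor2^{-j}n/4\rfloor,
$$

and set $\gamma_{-1}=0$. Then $t_j\ge1$, $D_j\ge\max\{1,2^{-j-1}D\}$, $n_j\ge\max\{2D_j,2^{-j}n/8\}$, and $2\sum_jn_j\le n$.

*Bands.* Recall that $a_c=\epsilon\xi_c$. For each sign $\pm$, define

$$
f_{j\pm}(c)=\frac{|a_c|}{\gamma_j}\mathbf 1\{\gamma_{j-1}<\pm a_c\le\gamma_j\}\in[0,1],\qquad u_{j\pm}=\sum_cp_cf_{j\pm}(c)\in[0,1].
$$

Then

$$
\xi\cdot p=\sum_{j=0}^Jt_j(u_{j+}-u_{j-})+\zeta,\qquad \zeta=\epsilon^{-1}\sum_cp_ca_c\mathbf 1\{|a_c|>\gamma_J\}.
$$

Let $P_{j\pm}$ be the polynomial of Lemma 2 with $t=\pm t_j$ and $N=D_j$. We use the first version for $j=0$, and the second version with $s=s_j$ for $j\ge1$.

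*The statistic.* Give each pair $(j,\pm)$ its own block of $n_j$ draws. For each draw $c$ in the block, flip a coin with success probability $f_{j\pm}(c)$. The number of successes is $\operatorname{Bin}(n_j,u_{j\pm})$. The Bernstein coefficient of $P_{j\pm}$ indexed by this number is thus unbiased for $P_{j\pm}(u_{j\pm})$.

Let $Z_\xi$ be the product of these coefficients, averaged over the auxiliary coins. Independence of the blocks gives

$$
\mathbb E_pZ_\xi=\prod_{j,\pm}P_{j\pm}(u_{j\pm}),
$$

which has modulus at most one. Since $D_j/\sqrt{n_j}\le\sqrt8\,2^{-j/2}D/\sqrt n$, Lemma 1 gives the bound on $|Z_\xi|$.

*The error.* All factors have modulus at most one, so

$$
|\mathbb E_pZ_\xi-e^{i\xi\cdot p}|\le|\zeta|+\sum_{j,\pm}|P_{j\pm}(u_{j\pm})-e^{\pm it_ju_{j\pm}}|.
$$

We bound the terms in $L^2(\xi)$. Band $0$ contributes at most $Ct_0^2/D_0^2\le C\Lambda^{-3/2}$.

For $j\ge1$, the finite twelfth moment of $a_1$ and $\sum_cp_c=1$ give

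$$
\mathbb E_\xi u_{j\pm}\le\mathbb P(|a_1|>\gamma_{j-1})\le C2^{-12j}\Lambda^{-3}.
$$

The three terms in Lemma 2 therefore satisfy

$$
\Big(\frac{\mathbb E_\xi u_{j\pm}}{s_j}\Big)^{1/2}\le C2^{-7j/2}\Lambda^{-3/2},\qquad
\frac{t_j^2s_j}{D_j^2}\le4\cdot2^{-j}\Lambda^{-3/2},\qquad
\frac1{s_jD_j^2}\le\frac{4\cdot2^{7j}}{D^2}.
$$

Each sums over $j\le J$ to at most $C\Lambda^{-3/2}$. For the last one, we use $2^{7J}\le\sqrt D$ and $\Lambda\le D$.

Finally, $\gamma_J\ge D^{1/14}/2$. Minkowski's inequality and the finite moments of $a_1$ give

$$
\|\zeta\|_{L^2}\le D\,\|a_1\mathbf 1\{|a_1|>\gamma_J\}\|_{L^2}\le CD\gamma_J^{-35}\le CD^{-3/2}\le C\Lambda^{-3/2}.
$$

None of the constants depends on $m$. □

**Lemma 4 (Estimating a smoothed function).** Let $D,\epsilon,n$ be as in Lemma 3, and let $h:\mathbb R^m\to\mathbb R$ be bounded and measurable. There is a real statistic $\Gamma$ of $2n$ draws such that, for every $p$,

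$$
|\Gamma|\le e^{C(1+D^2/n)}\|h\|_\infty,\qquad |\mathbb E_p\Gamma-S_\epsilon h(p)|\le C(D\epsilon)^{-3/2}\|h\|_\infty.
$$

*Proof.* Compute $Z_\xi$ and $Z'_\xi$ from two disjoint blocks of $n$ draws. Let $\Phi,\Phi'\in L^2(\mathbb R^m)$ have Fourier transforms $Z_\xi\widehat\Psi_\epsilon(\xi)$ and $Z'_\xi\widehat\Psi_\epsilon(\xi)$. Define

$$
\Gamma=\operatorname{Re}\int h\,\Phi\,\overline{\Phi'}.
$$

The first bound follows from Cauchy–Schwarz, Plancherel's theorem, and Lemma 3.

Let $\Phi_*=\mathbb E_p\Phi$, which is a finite linear combination. By independence, $\mathbb E_p\Gamma=\int h|\Phi_*|^2$. Plancherel's theorem and Lemma 3 give

$$
\|\Phi_*\|_2\le1,\qquad \|\Phi_*-\Psi_\epsilon(\cdot-p)\|_2\le C(D\epsilon)^{-3/2}.
$$

By Cauchy–Schwarz, $|\Phi_*|^2$ and $\Psi_\epsilon(\cdot-p)^2$ are within $2C(D\epsilon)^{-3/2}$ in $L^1$. Integrating against $h$ proves the second bound. □

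**Lemma 5 (Two priors for one turn).** There is an absolute $c_1>0$ with the following property. For integers $1\le n\le K$, put $a=\frac1{14}\sqrt{n/K}$. There are two priors on the laws $(1/2+x,1/2-x)$ with $|x|\le a$ such that $\mathbb E_1q-\mathbb E_0q\ge c_1/\sqrt{Kn}$. The densities of the resulting samples, relative to $K$ fair coins, differ by at most $4^{-n}$ in $L^2$. They coincide if $n=K$.

*Proof.* Scale the measures in (F4) by $a$. Since $q=1/2-|x|$, the gap is at least $ca/n$.

Encode the sample by signs $\varsigma_1,\dots,\varsigma_K$. Given $x$, its density is

$$
\prod_{k}(1+2x\varsigma_k)=\sum_{I\subseteq[K]}(2x)^{|I|}\prod_{k\in I}\varsigma_k.
$$

The products on the right are orthonormal, and terms with $|I|\le n$ cancel between the mixtures. The squared $L^2$ distance is thus at most

$$
4\sum_{n<j\le K}\binom Kj(4a^2)^j\le4\sum_{n<j\le K}\Big(\frac{4ea^2K}{j}\Big)^j\le4\sum_{n<j\le K}16^{-j}\le16^{-n}.
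$$

The sums are empty when $n=K$. □

**Lemma 6 (Indistinguishable histories).** For every $\kappa>0$, there is $c_\kappa>0$ such that the following holds for all $K$ and $w$. There are priors $\Pi_0,\Pi_1$ on two-class histories whose sample laws are within $1/4$ in total variation. Writing $h_i=\mathbb E_iH^\circ$, they satisfy

$$
\Delta:=h_1-h_0\ge c_\kappa\,\mathcal E(K,w),\qquad \operatorname{Var}_iH^\circ\le\kappa^2\Delta^2\quad(i=0,1).
$$

*Proof.* Let $\ell_0$ depend only on $\kappa$, as specified below. Lags not mentioned receive the law $(1/2,1/2)$ under both priors.

Suppose first that lags $\ell\le\ell_0$ contribute at least $\mathcal E/2$ to (1). Then $w_1/\sqrt K\ge\mathcal E/(2\ell_0)$. At lag 1, take $x=1/(10\sqrt K)$ under $\Pi_0$ and $x=0$ under $\Pi_1$. The total variation is at most $\frac12\sqrt{(1+4x^2)^K-1}<1/4$. The variances vanish, and $\Delta\ge\mathcal E/(20\ell_0)$.

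Otherwise, apply Lemma 5 independently at each lag $\ell>\ell_0$, with

$$
n_\ell=\min\{K,\lceil\log_2(2\ell)\rceil\}\asymp\min\{K,\log(e\ell)\}.
$$

The total variation is at most $\sum_\ell\frac12(2\ell)^{-2}<1/4$. The gap satisfies $\Delta\ge c\sum_{\ell>\ell_0}w_\ell r_\ell\ge c\mathcal E/2$. The half-width $a$ at lag $\ell$ is at most $Cr_\ell\log(e\ell)$. By (5),

$$
\operatorname{Var}_iH^\circ\le C\mathcal E^2\sum_{\ell>\ell_0}\frac{\log^2(e\ell)}{\ell^2}.
$$

Choose $\ell_0$ large enough that this is at most $\kappa^2(c\mathcal E/2)^2$. □

**Lemma 7 (From confusion to burden).** There are $\kappa,c>0$, depending only on $(\alpha,\beta_0,\beta)$, with the following property. Suppose two priors satisfy $\Delta=\mathbb E_1H^\circ-\mathbb E_0H^\circ>0$ and $\operatorname{Var}_iH^\circ\le\kappa^2\Delta^2$ for $i=0,1$. Then there is a mixture of them under which every rule with

$$
R(\phi)\le\alpha\quad\text{and}\quad\mathbb E_0\phi+\mathbb E_1(1-\phi)\ge2/5
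$$

has $W(\phi)\ge W^\circ+c\Delta$.

*Proof.* Let $s_-$ and $s_+$ be the least and greatest slopes of $h\mapsto\sigma(\beta_0+\beta h)$ on $[0,1]$. Put

$$
\pi_*=\min\{\alpha,\,1-\alpha/\sigma(\beta_0)\},\qquad \kappa=\frac{\pi_*s_-}{20s_+},\qquad \lambda_i=\mathbb E_i\lambda.
$$

Then $\lambda_1-\lambda_0\ge(s_--2\kappa s_+)\Delta\ge0.9\,s_-\Delta$. Also, $\mathbb E_i|\lambda-\lambda_i|\le\nu:=\kappa s_+\Delta$.

Mix the priors with weights $\pi_0=\alpha/\lambda_0$ and $\pi_1=1-\pi_0$, both of which are at least $\pi_*$. Warning exactly on component 1 has risk $\alpha$ and burden $\pi_1$. Averaging this rule given the latent history preserves both quantities, so $W^\circ\le\pi_1$.

For the given rule, put $x=\pi_0\mathbb E_0\phi$ and $y=\pi_1\mathbb E_1(1-\phi)$. Then $W(\phi)-\pi_1=x-y$ and $\max\{x,y\}\ge\pi_*/5$. Feasibility gives

$$
\alpha\ge R(\phi)\ge\alpha-x\lambda_0+y\lambda_1-\nu.
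$$

Rearranging in two ways,

$$
(x-y)\lambda_0\ge y(\lambda_1-\lambda_0)-\nu,\qquad (x-y)\lambda_1\ge x(\lambda_1-\lambda_0)-\nu.
$$

One of the right-hand sides is at least $\pi_*s_-\Delta(0.18-0.05)>0$. Since $0<\lambda_i\le1$, we conclude that $W(\phi)-W^\circ\ge x-y\ge\pi_*s_-\Delta/10$. □
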